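# The Dimension Barrier for Semiparametric Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Qin and Zhu (2019) showed that a quadratic rule with pooled variances classifies well-separated normal populations perfectly in the limit, however fast the dimension $p$ grows. To allow unknown marginal transformations, they added two assumptions: bounded mean differences, and $\ln p$ of smaller order than $n^{1/3}$. We determine what is necessary. We keep their model, with bounded eigenvalues, separation of order $p$, and comparable class sizes $n_1,n_2\to\infty$, and we bound the mean differences by $M\in[1,\infty]$. Uniformly vanishing error is then possible if and only if
$$\min(M^4,p^2)=o\Big\{p\binom{n_1+n_2}{n_1}\Big\}.$$
So a suitable rule can dispense with either added assumption, but no rule can dispense with both. We extend the characterization to separation of any order. Under a mild rounding condition, we also find the exact limiting minimax risk at the barrier, which is that of a Poisson shift experiment.

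## 1. Introduction

This paper concerns the limits of high-dimensional classification when the scale of measurement is unknown. We observe $n_i$ training vectors in $\mathbb R^p$ from class $\mathcal C_i$, $i=1,2$, and must classify a new vector $\mathbf x$. Write $n=n_1+n_2$. As in Lin and Jeon (2003), an unknown coordinatewise increasing map $h$ makes both classes normal.

### 1.1 Normal data

Suppose $h$ is known. Wu, Qin and Zhu (2019), hereafter WQZ, studied the rule pQDA, which replaces each covariance matrix by a multiple of the identity. Their Theorem 2 shows that its error vanishes if the eigenvalues are bounded and the combined separation in means and average variances is of order $p$. No relation between $p$ and $n$ is needed. For differences in location, Hall and Pham (2010) identified $\sqrt{p/n}$ as the critical squared distance for dense signals, and Ingster, Pouet and Tsybakov (2009) found sharp boundaries for sparse signals.

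### 1.2 Unknown transformations

For their semiparametric rule, Se-pQDA, WQZ also assume bounded mean differences and $p\exp(-Cn^{1/3-\theta})\to0$ (their Theorem 3). Their Remarks 6 and 7 attribute the growth condition to the estimation of $p$ transformations, and describe the bound on the means as a technical convenience.

A cube-root restriction also appears in Mai and Zou (2015). Zhao and Wegkamp (2014) and Cai and Zhang (2021) bound the excess risk of sparse copula classifiers when $\ln p$ is small relative to $n$. Ray Choudhury et al. (2023) obtain perfect classification with fixed $n$, provided the average Cramér–von Mises distance between the margins stays away from zero. The separation condition of WQZ does not imply this when the means are unbounded. None of these results decides whether their model forces any restriction on $p$.

### 1.3 Outline and summary

We show that it does, and that the restriction is governed by
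$$B=\binom{n}{n_1}.$$
A pure-noise coordinate separates the two training samples with probability $2/B$. When $h$ is unknown, such a coordinate looks the same as one with an enormous mean difference.

There are three contributions. First, we give a necessary and sufficient condition for vanishing error. Second, we find the limiting minimax risk in the critical window. Third, we construct a rank-based rule that attains these limits without assuming sparsity, independent coordinates or equal covariance matrices.

Section 2 states the results, Section 3 describes the rule, and Section 4 concludes. All proofs are in the Supplementary Materials below.

## 2. Limits of semiparametric classification

### 2.1 Some basic conditions

All observations are independent, and $n,p\to\infty$. The constants $c_0>0$ and $\kappa\ge1$ are fixed, while $D>0$ and $M\in[1,\infty]$ may vary.

**(C)** $\min(n_1,n_2)\ge c_0n$.

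**(D)** For some strictly increasing $h_1,\dots,h_p$, the transformed classes are $N(\mathbf 0,\Sigma_1)$ and $N(\boldsymbol\mu,\Sigma_2)$, where $\Sigma_1$ has unit diagonal.

Let $\sigma_j^2$ be the diagonal entries of $\Sigma_2$, and let $a$ be their average.

**(B.1)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\kappa,\kappa]$.

**(B.2)** $p(a-\ln a-1)+\|\boldsymbol\mu\|^2\ge D$ and $p(a^{-1}+\ln a-1)+a^{-1}\|\boldsymbol\mu\|^2\ge D$.

**(B.3)** $\max_j|\mu_j|\le M$.

Theorem 3 of WQZ has $D=cp$ and $M$ constant. As there, the risk of a rule is the sum of its two error probabilities, so guessing has risk 1. Let $R^*$ be the minimax risk under (D) and (B.1)–(B.3), over all measurable and possibly randomized rules. We set $R^*=0$ if no parameter satisfies the conditions. Condition (C) is assumed throughout.

### 2.2 Main results

Define
$$k=\max\{1,\lceil D/M^2\rceil\},\qquad \omega=\frac{D}{1+\sqrt{p/n}},\qquad \rho=\frac{k^2B}{p}.$$
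Here $k$ is the smallest number of coordinates whose means can supply the whole separation.

**Theorem 1.** *$R^*\to0$ if and only if $\omega\to\infty$ and $\rho\to\infty$. If $\rho\to0$, then $R^*\to1$.*

For the critical window, let $P_1,P_2$ be independent Poisson variables with means
$$\lambda_i=\frac{2p\,n_i}{(n+1)B}.$$
Write $(u)_k=u(u-1)\cdots(u-k+1)$, and put
$$r=\mathbb E\min\big\{(P_1)_k/\lambda_1^k,\ (P_2)_k/\lambda_2^k\big\}.$$
The two terms are the densities of $(P_1+k,P_2)$ and $(P_1,P_2+k)$ relative to $(P_1,P_2)$. Thus $r$ is the smallest sum of errors for testing between these two shifted laws.

**(R)** No subsequence of $D/M^2$ decreases strictly to a positive integer.

This concerns only the rounding in $k$. It holds if $M=\infty$, or if $D/M^2$ is an integer or tends to infinity.

**Theorem 2.** *If $\omega\to\infty$ and (R) holds, then $R^*=r+o(1)$.*

**Remark 1.** When $h$ is known, $\omega\to\infty$ alone is necessary and sufficient (Section S5), in line with Hall and Pham (2010). The condition $\rho\to\infty$ is therefore exactly the price of not knowing $h$.

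**Remark 2.** The quantity $r$ does not depend on $\kappa$. Correlations and unequal variances do not increase the limiting worst-case risk.

### 2.3 Special case: separation of order $p$

**Corollary 1.** *Let $D=cp$ for a constant $c>0$.*

*(a) $R^*\to0$ if and only if $\min(M^4,p^2)=o(pB)$.*

*(b) If $M=\infty$, $n_1=n_2$ and $p/B\to\lambda\in(0,\infty)$, then*
$$R^*\to1-e^{-2\lambda}\{I_0(2\lambda)+I_1(2\lambda)\},$$
*where $I_0,I_1$ are modified Bessel functions.*

*(c) If $M^2=o(p)$, $n_i/n\to\pi_i$ and $c^2pB/M^4\to\rho_0\in(0,\infty)$, then*
$$R^*\to2\Phi\big(-\sqrt{\rho_0/(8\pi_1\pi_2)}\big).$$

**Remark 3.** If the means are bounded, or merely $O(p^{1/4})$, the dimension may grow arbitrarily fast. If they are unrestricted, the exact condition is $p=o(B)$, which is $p=o(2^n/\sqrt n)$ for equal class sizes. Large means are harmful because they allow (B.2) to be met by very few coordinates.

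**Remark 4.** The barrier appears at realistic sizes. For $M=\infty$ and all $n_1,n_2,p,D$,
$$R^*\ge1-\Big[\frac{(n+1)B}{8p}\Big(\frac1{n_1+1}+\frac1{n_2+1}\Big)\Big]^{1/2}.\tag{2.1}$$
With six observations per class and $p=20{,}000$, every rule has worst-case average error above 42%, however large $D$ is.

## 3. A rule attaining the limits

### 3.1 Voting

Coordinate $j$ *votes for class $i$* if two things happen. The two training samples are completely separated in that coordinate, and $x_j$ lies on the class-$i$ side of the gap between them. A point inside the gap produces no vote.

Let $U_i$ be the number of votes for class $i$. A coordinate with identical margins in the two classes votes for $i$ with probability $\lambda_i/p$. The *vote of order $s$* chooses class 1 if and only if
$$(U_1)_s/\lambda_1^s\ge(U_2)_s/\lambda_2^s.\tag{3.1}$$

Moderately informative coordinates are a difficulty, since they separate the samples more often than noise does and may then vote wrongly. We show that whenever they disturb the vote, one of four other scores classifies almost perfectly.

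### 3.2 Four preliminary scores

Let $m=\lfloor\min(\ln\ln n,\omega^{1/5})\rfloor$, which diverges if $\omega$ does. Set aside $m$ *validation* points from each class, and call the rest *fitting* points. Each score has the form $T(\mathbf x)=\sum_jf_j(x_j)$, with $f_j$ built from coordinate $j$ of the fitting points.

- For $T_1$, let $t_j$ be the first class-1 fitting value, and let $\hat F_j,\hat G_j$ be the empirical distribution functions of the other fitting values in classes 1 and 2. Take $f_j(x)=\{\hat F_j(t_j)-\hat G_j(t_j)\}\mathbf 1\{x\le t_j\}$.
- For $T_2$, let $f_j(x)$ indicate that $x$ lies between the first two class-1 fitting values. This is a rank analogue of the pooled variance in pQDA.
- For $T_3$ and $T_4$, consider all half-lines $H$, left or right and open or closed, with endpoint at a fitting value. Regard $H$ as a rule predicting class 1 on $H$. Coordinate $j$ is *$e$-selected* if some $H$ makes at most $e$ fitting errors. Let $f_j$ be the average of the indicators of all such $H$, or zero if there are none. Use $e=1$ for $T_3$ and $e=e_*=\lfloor n/m^2\rfloor$ for $T_4$.

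A score *passes* if it strictly separates the two validation samples, in either order. If some score passes, we use the first one that does, with the cutoff at the middle of the gap. Otherwise we apply (3.1) to the full training sample. We take $s=1$ when $\rho\to\infty$, and $s=k$ in the critical window.

The score $T_1$ is of Cramér–von Mises type, as in Ray Choudhury et al. (2023). Preliminary classifiers that may abstain were used by Ingster et al. (2009). Voting over many irrelevant variables was studied by Helmbold and Long (2012).

## 4. Conclusion

In the model of WQZ, the need to estimate $p$ transformations does not by itself limit the dimension. The limit comes from noise coordinates that separate the samples by chance, and Theorems 1 and 2 quantify it.

Our upper bounds are asymptotic. They concern the rule of Section 3, which uses $D$ and, in the critical window, $k$. We do not claim that Se-pQDA attains them. Covariance matrices with a diverging eigenvalue fall outside (B.1) and are not treated.

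## Supplementary Materials

### S1. Outline and conventions

Section S2 gives three lemmas, S3 the upper bounds, and S4 the lower bounds. Section S5 assembles the results.

Constants $c,C>0$ may depend on $c_0$, $\kappa$ and any assumed bounds on $\rho$ or $\omega$. Inequalities are for large $n$, and we pass to subsequences freely. Note that $\ln B\asymp n$.

Our rule depends only on ranks, so we analyse it on the normal scale, with margins $F_j=N(0,1)$ and $G_j=N(\mu_j,\sigma_j^2)$. We use the bound
$$d_{TV}(P_i+t,P_i)\le t/(2\sqrt{\lambda_i}),\qquad t=0,1,2,\dots\tag{S.1}$$
It follows from $d_{TV}(P_i+1,P_i)=\frac12\mathbb E|P_i/\lambda_i-1|$ and the triangle inequality.

### S2. Three lemmas

The first lemma is a standard consequence of the Hermite expansion.

**Lemma 1.** *Let a Gaussian matrix have independent rows, with correlation matrices $R_l$ of norm at most $K$. If $g_j$ is a square-integrable function of column $j$, then $\operatorname{Var}\sum_jg_j\le K\sum_j\operatorname{Var}g_j$.*

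*Proof.* Expand $g_j$ in orthonormal Hermite polynomials of the standardized column, with coefficients $c_{j\alpha}$. The variance equals
$$\sum_{\alpha\ne0}\sum_{j,j'}c_{j\alpha}c_{j'\alpha}\prod_lR_l(j,j')^{\alpha_l}.$$
By Schur's inequality, entrywise multiplication by a correlation matrix does not increase the norm. Each inner sum is therefore at most $K\sum_jc_{j\alpha}^2$. ∎

**Lemma 2.** *There is a constant $\eta\in(0,1)$ with the following property. Let $f$ be a function of at most $n+1$ independent variables, a given subset being $N(\mu,\sigma^2)$ and the rest $N(0,1)$. Suppose $|f|\le1$, $f(-z)=f(z)$ and $\mathbb P_0(f\ne0)\le B^{-0.95}$, where the subscript $0$ means $(\mu,\sigma)=(0,1)$. Then there is $\alpha$, not depending on $(\mu,\sigma)$, such that $|\alpha|\le B^{-2/3}$ and*
$$|\mathbb Ef-\mathbb E_0f-\alpha(\sigma-1)|\le B^{-2/3}\{\mu^2+(\sigma-1)^2\}$$
*whenever $\mu^2+(\sigma-1)^2\le\eta^2$.*

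*Proof.* Write $\mathbb Ef=\mathbb E_0(fL)$, where the likelihood ratio $L$ is a product of at most $n+1$ independent factors. For small $\eta$, each factor has $L^4(\mathbb P_0)$ norm at most $1+C\eta$, and its first two derivatives in $(\mu,\sigma)$ have bounded $L^4$ norms.

By Hölder's inequality, the first two derivatives of $\mathbb Ef$ are at most $Cn^2(1+C\eta)^{n+1}B^{-0.7125}$ in absolute value. This is $o(B^{-2/3})$ if $\eta$ is small. Since $\mathbb Ef$ is even in $\mu$, Taylor's theorem gives the claim. ∎

For a score $T$, let $\Gamma$ be its class-1 mean minus its class-2 mean, given the fitting points. Put $V=\sum_j\mathbb E\sup_xf_j(x)^2$.

**Lemma 3.** *(a) If $(\mathbb E\Gamma)^2/(mV)\to\infty$, then $T$ passes with probability tending to one.*

*(b) Under either class, the probability that $T$ passes and misclassifies $\mathbf x$ is at most $2/(m+1)$.*

*Proof.* (a) Lemma 1 gives $\operatorname{Var}\Gamma\le CV$. Applied conditionally, it also shows that each validation score deviates from its conditional mean by at most $CV$ in mean square. Outside an event of probability $CmV/(\mathbb E\Gamma)^2$, we have $|\Gamma|>|\mathbb E\Gamma|/2$ and all $2m$ deviations are below $|\mathbb E\Gamma|/4$. The score then passes.

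(b) An error requires $T(\mathbf x)$ to be strictly above, or strictly below, all $m$ validation scores of its own class. These $m+1$ values are exchangeable. ∎

### S3. Upper bounds

**Proposition 1.** *Let $\omega\to\infty$.*

*(a) If $\rho\to\infty$, the rule with $s=1$ has maximum risk $o(1)$.*

*(b) If $\rho\to\rho_0\in(0,\infty)$ and (R) holds, the rule with $s=k$ has maximum risk at most $r+o(1)$.*

*Proof.* Take any sequence of admissible parameters. By Lemma 3(b), the preliminary scores contribute $O(1/m)$ to the risk. We are therefore finished along any subsequence on which some score passes with probability tending to one. Steps 1–5 remove such subsequences, and Steps 6–8 bound the risk of (3.1) on what remains.

Put
$$d_j=\min\{1,\mu_j^2+(\sigma_j-1)^2\},\qquad W=\sum_jd_j,\qquad A=\sum_j(\sigma_j-1).$$

**Step 1: dense signals.** We have $\int(F_j-G_j)^2dF_j\ge cd_j$. Near $(\mu_j,\sigma_j)=(0,1)$ this holds because, to first order, $F_j(t)-G_j(t)=\Phi'(t)\{\mu_j+(\sigma_j-1)t\}$. Elsewhere it follows by compactness, since the integral is positive and tends to $1/3$ as $|\mu_j|\to\infty$.

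For $T_1$ this gives $\mathbb E\Gamma=\sum_j\int(F_j-G_j)^2dF_j\ge cW$ and $V\le\mathbb E\Gamma+Cp/n$. By Lemma 3(a), we may assume
$$W\le m^2(1+\sqrt{p/n})\le2m^2\sqrt p.\tag{S.2}$$

**Step 2: pooled scale.** Let $\psi=2\Phi(1-\Phi)$ and $Z\sim N(0,1)$. For $T_2$, coordinate $j$ contributes $\mathbb E\psi(Z)-\mathbb E\psi(\mu_j+\sigma_jZ)$ to $\mathbb E\Gamma$. This function is smooth, bounded and even in $\mu_j$. Its $\sigma_j$-derivative at $(0,1)$ is $c'=-\mathbb E\{Z\psi'(Z)\}>0$.

Hence $\mathbb E\Gamma=c'A+O(W)$, while $V\le p$. By (S.2) and Lemma 3(a), we may assume $|A|\le m^3\sqrt p$.

Let $J_0=\{j:d_j\le\eta^2\}$, let $J_1$ be its complement, and put $\varepsilon=\sqrt p\,B^{-3/5}$. Since $\rho$ is bounded below, $\varepsilon=o(k)$. We have $|J_1|\le Cm^2\sqrt p$ and $|\sum_{J_0}(\sigma_j-1)|\le Cm^3\sqrt p$. For every $f$ covered by Lemma 2, it follows that
$$\sum_{j\in J_0}\mathbb E_jf=p\,\mathbb E_0f+o(\varepsilon),\qquad |J_1|B^{-2/3}=o(\varepsilon),\tag{S.3}$$
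where $\mathbb E_j$ uses the parameters $(\mu_j,\sigma_j)$.

**Step 3: the half-line scores.** Let $e\in\{1,e_*\}$, and let $\beta_e$ be the probability that a coordinate with identical margins is $e$-selected.

A selected label pattern is determined by the direction of $H$, the number of points in $H$, and the positions of the errors. The number of points is within $e$ of $n_1-m$. Thus
$$\beta_e\le2(2e+1)\sum_{l\le e}\binom nl\Big/\binom{n-2m}{n_1-m}.$$
In particular, $\beta_1\le C^mn/B$ and $\beta_{e}\le B^{-1+o(1)}$.

The selection indicator and $f_j(x_j)$ are unchanged when all values change sign, so (S.3) applies to both. Hence $J_0$ contributes $o(\varepsilon)$ to $\mathbb E\Gamma$, and at most $p\beta_e+o(\varepsilon)$ to $V$.

To handle $J_1$, we claim that for a small constant $\gamma>0$ and every $j$,
$$\mathbb P\{\text{some $H$ with at most $e$ errors has }F_j(H)-G_j(H)\le\gamma\}\le B^{-2/3}.\tag{S.4}$$
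Fix the type of $H$ and the observation at its endpoint. Fix also $e+1$ fitting points from each class that together include the endpoint and all errors. There are $\exp\{o(n)\}$ such choices.

Condition on the endpoint, and put $u=F_j(H)$, $v=1-G_j(H)$ and $b_i=n_i-m-e-1$. If $u+v\le1+\gamma$, the binomial theorem shows that the remaining points are all classified correctly with probability
$$u^{b_1}v^{b_2}\le(1+\gamma)^n\Big/\binom{b_1+b_2}{b_1}=(1+\gamma)^nB^{-1+o(1)}.$$
A union bound proves (S.4).

Let $K_e$ be the expected number of $e$-selected coordinates in $J_1$. By (S.3) and (S.4),
$$\mathbb E\Gamma\ge\gamma K_e-\varepsilon,\qquad V\le K_e+p\beta_e+\varepsilon.$$
So the score passes with probability tending to one if
$$K_e\big/\big(m+\varepsilon+\sqrt{mp\beta_e}\big)\to\infty.\tag{S.5}$$

**Step 4: intermediate means.** Call $j$ *intermediate* if $m<|\mu_j|\le\ln n$, and *strong* if $|\mu_j|>\ln n$. The cutoff $\mu_j/(1+\sigma_j)$ has error probability $\Phi\{-|\mu_j|/(1+\sigma_j)\}$ in each class. By Markov's inequality, an intermediate coordinate is $e_*$-selected with probability $1-o(1)$, uniformly.

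Suppose the intermediate coordinates contribute at least $D/m$ to $\|\boldsymbol\mu\|^2$. If $p>n^2$, then
$$K_{e_*}\ge\frac{D}{2m\ln^2n}\ge\frac{\sqrt{p/n}}{\ln^2n},$$
and (S.5) holds.

If $p\le n^2$, use the Dvoretzky–Kiefer–Wolfowitz bound $\mathbb P(\|\hat F-F\|_\infty>t)\le2\exp(-2Nt^2)$ for $N$ observations (Massart, 1990). With probability tending to one, all $2p$ fitting distribution functions are within $m^{-2}$ of the truth, and at least one coordinate is selected. Every half-line used in $T_4$ then has both error probabilities $O(m^{-2})$.

Divide $T_4$ by the number of selected coordinates. The result lies in $[0,1]$ and has conditional means $1-O(m^{-2})$ and $O(m^{-2})$ in the two classes. By Markov's inequality, $1/2$ separates the validation samples with probability $1-O(1/m)$.

We may therefore assume that the intermediate contribution is below $D/m$. Also, by (S.2) and $m^5\le\omega$,
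$$p(a-\ln a-1)+\sum_{|\mu_j|\le m}\mu_j^2\le C\sum_j(\sigma_j^2-1)^2+m^2W\le CD/m.$$
By (B.2) and (B.3), the number of strong coordinates is at least
$$\max\{1,\lceil(1-C/m)D/M^2\rceil\}.$$
This is at least $k/2$, and under (R) it is at least $k-o(k)$.

Strong coordinates lie in $J_1$. For $\mathbf x\in\mathcal C_i$, each votes correctly with probability at least
$$1-(n+1)\Phi\{-\ln n/(1+\sqrt\kappa)\}-1/(n_i+1)\to1.$$
By Markov's inequality, $J_1$ supplies at least $k/2-o_P(k)$ correct votes, and at least $k-o_P(k)$ under (R).

**Step 5: wrong votes.** Since $p\beta_1\le C^mnk^2$ and $m\le\ln\ln n$, condition (S.5) holds if $K_1\ge n^{3/4}k$. So assume $K_1<n^{3/4}k$.

Let $\mathbf x\in\mathcal C_1$, and let $w$ be the probability that coordinate $j$ votes wrongly with class 1 on the left. With probability at least $w/2$, this happens and the smallest class-2 value is a fitting value. On that event, $x_j$ exceeds the smallest class-2 fitting value, and no class-1 fitting value does.

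Now exchange $\mathbf x$ with any given class-1 fitting point. With probability at least $w/2$, that point is the only class-1 fitting point above the smallest class-2 fitting value. These $n_1-m$ events are disjoint, and each makes $j$ 1-selected. Hence
$$w\le Cn^{-1}\,\mathbb P(j\text{ is 1-selected}).$$
The other orientation and the other class are treated in the same way. The expected number of wrong votes from $J_1$ is thus at most $CK_1/n=o(k)$.

**Step 6: proof of (a).** Let $U_i^0$ count the votes for class $i$ from $J_0$. Under either class, (S.3) gives
$$\mathbb EU_i^0=\lambda_i+o(k).\tag{S.6}$$
Since $\lambda_1/n_1=\lambda_2/n_2$, the variable $n(U_1^0/n_1-U_2^0/n_2)$ has mean $o(k)$. By Lemma 1, its variance is at most $Cp/B+o(k)=o(k^2)$.

By Steps 4 and 5, $n(U_1/n_1-U_2/n_2)$ is then at least $k/2-o_P(k)$ under class 1, and at most $-k/2+o_P(k)$ under class 2. This proves (a).

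**Step 7: Poisson approximation.** In case (b), $\lambda_i\asymp k^2$. We show that, under either class,
$$d_{TV}\{(U_1^0,U_2^0),(P_1,P_2)\}\to0.\tag{S.7}$$

Write each of the $n+1$ normal vectors as the sum of a normal vector with covariance $\Sigma_i-I_p/(2\kappa)$ and independent $N(\mathbf 0,I_p/(2\kappa))$ noise. Let $\xi$ be the array of first summands. Given $\xi$, the coordinates are independent. Let $w_{ij}$ be the conditional probability that $j$ votes for $i$, and put $w_j=w_{1j}+w_{2j}$. All sums in this step are over $J_0$.

Each entry has squared correlation at most $\tau=1-1/(2\kappa^2)$ with the corresponding entry of $\xi$. Gaussian hypercontractivity (Nelson, 1973) then states that $\|\mathbb E(g\mid\xi)\|_2\le\|g\|_{1+\tau}$ for any function $g$ of one column. Hence $\mathbb Ew_j^2\le(\mathbb Ew_j)^{2/(1+\tau)}$. Lemma 2 gives $\max_{J_0}\mathbb Ew_j\to0$, so by (S.6),
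$$\sum_j\mathbb Ew_j^2=o(k^2).\tag{S.8}$$
The rows of $\xi$ have correlation matrices of norm at most $2\kappa^2$. Lemma 1, (S.6) and (S.8) therefore give $\sum_jw_{ij}=\lambda_i+o_P(k)$.

A sum of independent Bernoulli variables with means $v_j$ and total mean $\Lambda$ is within $\sum v_j^2/\Lambda$ of Poisson$(\Lambda)$ in total variation (Barbour and Hall, 1984). By Pinsker's inequality, its distance from $P_i$ is at most
$$\sum_jv_j^2/\Lambda+|\Lambda-\lambda_i|/\sqrt{\lambda_i}.\tag{S.9}$$
For $U_1^0$ given $\xi$, this is $o_P(1)$.

Next condition also on the set of coordinates voting for class 1. Then $U_2^0$ is a sum of independent Bernoulli variables with means
$$v_j=\frac{w_{2j}}{1-w_{1j}}\mathbf 1\{j\text{ does not vote for class }1\}.$$
Given $\xi$, the $v_j$ are independent, with means $w_{2j}$ and second moments $w_{2j}^2/(1-w_{1j})$. Because $w_j\le1$, we have $w_{2j}/(1-w_{1j})\le w_j$, so these second moments are at most $w_j^2$. By (S.8), $\sum v_j^2=o_P(k^2)$ and $\sum v_j=\lambda_2+o_P(k)$. Thus (S.9) is again $o_P(1)$, and the two conditional approximations give (S.7).

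**Step 8: proof of (b).** Let $\mathbf x\in\mathcal C_1$. By Steps 4 and 5, there are deterministic integers $0\le t=o(k)$ such that, with probability tending to one,
$$U_1\ge U_1^0+k-t,\qquad U_2\le U_2^0+t.$$
Rule (3.1) is monotone in each count. By (S.7) and (S.1), its error is at most its error at $(P_1+k,P_2)$, plus $o(1)$. The same holds for class 2 with $(P_1,P_2+k)$. For $s=k$, (3.1) is the likelihood ratio test between these laws, so the two errors sum to $r$. ∎

### S4. Lower bounds

We first show that rules using the numerical values cannot beat rank rules. The Ramsey argument goes back to Moran, Snir and Manber (1985). Cristi, Kong and Zhang (2026) give a multivariate version for optimal stopping.

**Lemma 4.** *Fix $n_1,n_2,p$ and a finitely supported prior on admissible $(\boldsymbol\mu,\Sigma_1,\Sigma_2)$. Then $R^*$ is at least the Bayes risk based on the coordinatewise ranks of the $n+1$ observations.*

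*Proof.* Fix $\delta>0$ and a rule $\varphi$, viewed as the probability of choosing class 1. The normal data array has one of finitely many densities, and ties have probability zero. Take a fine grid on a large interval and shrink its cells slightly. This gives disjoint closed intervals $Q_1<\dots<Q_L$, with $L>n$, such that each of these laws is within $\delta$ in total variation of a mixture of uniform laws on boxes. The sides of each box are among the $Q_l$, and are distinct within each column.

Let $S_1,\dots,S_p$ be $(n+1)$-subsets of $\{1,\dots,N\}$. For each array of ranks, average $\varphi$ over the box in which column $j$ occupies the intervals $[2s,2s+1]$, $s\in S_j$, in the order given by the ranks. Colour $(S_1,\dots,S_p)$ by the list of these averages, rounded down to multiples of $\delta$.

The number of colours does not depend on $N$. The product Ramsey theorem (Graham, Rothschild and Spencer, 1990, Section 5.1) states that, for large $N$, there are $L$-sets $H_1,\dots,H_p$ such that all tuples with $S_j\subseteq H_j$ have the same colour. This colour defines a randomized rank rule $\varphi'$.

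Let $h_j^{-1}$ be an increasing piecewise linear bijection that maps $Q_l$ affinely onto $[2s,2s+1]$, where $s$ is the $l$th smallest element of $H_j$. Under this $h$, the expectations of $\varphi$ and $\varphi'$ differ by at most $3\delta$ for each of the finitely many laws. Let $\delta\to0$. ∎

**Proposition 2.** *(a) If $\omega$ is bounded, then $\liminf R^*>0$.*

*(b) If $\rho\to0$, then $R^*\to1$.*

*(c) If $\omega\to\infty$ and $\rho\to\rho_0\in(0,\infty)$, then $R^*\ge r-o(1)$ and $\liminf r>0$.*

*Proof.* Take $\Sigma_1=\Sigma_2=I_p$ throughout.

(a) This is the usual random-sign argument. Let $h$ be the identity, and let $\mu_j=\pm\delta$ with independent fair signs, where $\delta^2=D/p\to0$. The posterior mean of the $j$th sign is $w=\tanh(n_2\delta\bar y_{2j})$, where $\bar y_{2j}$ is the class-2 sample mean. It satisfies $\mathbb Ew^2\le\min(1,2n\delta^2)$.

Given the training data, the likelihood ratio of class 2 to class 1 at $x_j$ is $\exp(-\delta^2/2)(\cosh\delta x_j+w\sinh\delta x_j)$. So the two mixtures satisfy
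$$1+\chi^2=(\cosh\delta^2+\mathbb Ew^2\sinh\delta^2)^p\le\exp\{C\min(D,nD^2/p)\}=O(1).$$
The sum of errors of any test is at least $1/\{2(1+\chi^2)\}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7).

(b) Here and in (c), $k^2=o(p)$. Give $\boldsymbol\mu$ a uniformly random support of size $k$, with entries $\pm\sqrt{D/k}$ and independent fair signs. Conditions (B.2) and (B.3) hold.

Let $\mathbb P_0$ make the $p$ rank vectors independent and uniform. For $\mathbf x\in\mathcal C_i$, let $\tilde\ell_i$ be the density of the rank vector of a signal coordinate. Exchangeability within classes gives $\tilde\ell_i\le\binom{n+1}{n_i+1}\le CB$.

For any density $\ell$, let $L[\ell]$ be the average over $k$-sets $S$ of $\prod_{j\in S}\ell(\text{ranks in column }j)$. By Lemma 4,
$$R^*\ge\mathbb E_0\min(L[\tilde\ell_1],L[\tilde\ell_2]).\tag{S.10}$$
For independent uniform $k$-sets $S,S'$, we have $\mathbb E_0(L[\ell]L[\ell'])=\Psi\{\mathbb E_0(\ell\ell')-1\}$, where
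$$\Psi(z)=\mathbb E(1+z)^{|S\cap S'|}=\sum_{l=0}^k\binom kl\frac{(k)_l}{(p)_l}z^l.$$
The $l$th coefficient is at most $(k^2/p)^l/l!$. Hence $\mathbb E_0L[\tilde\ell_i]^2\le\exp(C\rho)\to1$. Both likelihood ratios tend to 1 in mean square, which proves (b).

(c) Let $E_i$ be the event that a column is completely separated when $\mathbf x$ is added to class $i$. Then
$$q_i=\mathbb P_0(E_i)=\frac{2(n_i+1)}{(n+1)B},\qquad\mathbb P_0(E_1\cap E_2)=\frac2{(n+1)B}=o(q_i).$$
Put $\ell_i=\mathbf 1_{E_i}/q_i$. By symmetry, $\tilde\ell_i$ is constant on $E_i$. Its mass outside $E_i$ is at most $(n+1)\Phi(-\frac12\sqrt{D/k})$, which tends to zero because $D/k\ge c\sqrt{B/n}$. So $\mathbb E_0|\tilde\ell_i-\ell_i|\to0$.

Both densities are at most $CB$. Hence $\mathbb E_0\tilde\ell_i^2$, $\mathbb E_0(\tilde\ell_i\ell_i)$ and $\mathbb E_0\ell_i^2$ differ by $o(B)$. Since $|\Psi'|\le C/B$ on the relevant range,
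$$\mathbb E_0(L[\tilde\ell_i]-L[\ell_i])^2\to0.$$

Let $N_i$ count the columns in $E_i$, and put $\nu_i=pq_i\sim\lambda_i$. Then
$$L[\ell_i]=\frac{(N_i)_k}{(p)_kq_i^k}=\{1+o(1)\}\frac{(N_i)_k}{\nu_i^k}.$$
Pass to a subsequence on which $k^2/\lambda_i\to s_i^2\in(0,\infty)$, and on which $k$ is either constant or divergent.

If $k$ is constant, $(N_1,N_2)$ and $(P_1,P_2)$ converge to the same pair of independent Poisson variables.

If $k\to\infty$, the variables $Z_i=(N_i-\nu_i)/\sqrt{\nu_i}$ converge jointly to independent standard normals, by the central limit theorem. Moreover,
$$\ln\frac{(N_i)_k}{\nu_i^k}=\sum_{l=0}^{k-1}\ln\Big(1+\frac{Z_i}{\sqrt{\nu_i}}-\frac l{\nu_i}\Big)=s_iZ_i-\frac{s_i^2}2+o_P(1).\tag{S.11}$$
The same expansion holds with $(P_i,\lambda_i)$ in place of $(N_i,\nu_i)$.

In both cases, $(L[\ell_1],L[\ell_2])$ and the pair defining $r$ have the same weak limit. All these variables and their limits are nonnegative with mean one, so they are uniformly integrable. The expected minima therefore have the same limit, and it is positive. With (S.10), this proves (c). ∎

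### S5. Proofs of the stated results

*Theorem 1.* Sufficiency is Proposition 1(a). If either condition fails, some subsequence falls under a part of Proposition 2. The last assertion is Proposition 2(b).

*Theorem 2.* We may assume $\rho$ converges in $[0,\infty]$. For a finite positive limit, combine Propositions 1(b) and 2(c). If $\rho\to0$, then $r\to1$ by (S.1). If $\rho\to\infty$, then $r\to0$ by Chebyshev's inequality. Both agree with Theorem 1.

*Corollary 1.* Here $\omega\to\infty$ and $\rho\asymp pB/\min(M^4,p^2)$, which gives (a). In (b), $k=1$ and $r=1-\mathbb P(P_1-P_2\in\{0,1\})$, with $\mathbb P(P_1-P_2=l)\to e^{-2\lambda}I_l(2\lambda)$. In (c), (S.11) gives $r\to2\Phi\{-\frac12(s_1^2+s_2^2)^{1/2}\}$, with $s_i^2=\rho_0/(2\pi_i)$.

*Remark 1.* Necessity is Proposition 2(a), whose proof takes $h$ known. For sufficiency, add the linear score $(\bar{\mathbf y}_1-\bar{\mathbf y}_2)'\mathbf x$, computed on the normal scale from the fitting points. It has $\mathbb E\Gamma=\|\boldsymbol\mu\|^2$, and the variances in the proof of Lemma 3(a) are $O(\|\boldsymbol\mu\|^2+p/n)$. It therefore passes with probability tending to one if $\|\boldsymbol\mu\|^2\ge D/2$. Otherwise (B.2) gives $W\ge cD$, and Step 1 applies.

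*Inequality (2.1).* Use the prior in (S.10) with $k=1$, and let the nonzero mean tend to infinity in absolute value. This gives $R^*\ge1-\frac12\mathbb E_0|L[\ell_1]-L[\ell_2]|$. The difference has mean zero and variance at most $(q_1^{-1}+q_2^{-1})/p$. ∎
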